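# Exact Posteriors for Computational Uncertainty at Half the Speed of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic linear solver is Bayesian if the belief it returns is the conditional law of the solution given its output. Known Bayesian solvers condition on one linear functional per matrix-vector product, so in dimension $d$ each product removes a fraction $1/d$ of the uncertainty. Fast solvers such as BayesCG are not Bayesian. We determine how fast a Bayesian solver can be. For condition number $\kappa$ and relative error $\varepsilon$, put $s=\sqrt\kappa\,\operatorname{arccosh}(1/\varepsilon)$. We construct a solver with an exact Gaussian posterior that uses $(1+o(1))s$ products in expectation when $\log d=o(s)$. This is twice the count for conjugate gradients, and we prove that in high dimension no adaptive randomized algorithm can improve the factor two. Reporting a posterior of width $\varepsilon$ therefore takes the work of solving to accuracy $\varepsilon^2$. We also find the optimal dependence on $d$. Finally, we use stochastic Lanczos quadrature to adapt to an unknown spectrum. The resulting solver is instance optimal on spectra with large multiplicities, up to a logarithmic factor in cost and a constant factor in error. On some such spectra one conjugate gradient step suffices, while a Gaussian posterior needs $\Omega(d^{1/7})$ products.

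**Keywords:** Probabilistic numerics, Bayesian linear solvers, Krylov subspace methods, Matrix-vector complexity, Computational uncertainty.

## 1 Introduction

Gaussian process regression, the Laplace approximation and many inverse problems require $x_\star=A^{-1}b$, where $A\in\mathbb R^{d\times d}$ is symmetric positive definite and is available only through matrix-vector products. The iteration that computes $x_\star$ is nearly always stopped early. Probabilistic numerics reports the unfinished part as a distribution over $x_\star$, so that later computations can take it into account. The strongest guarantee for this distribution is that it is a posterior. Methods with that property are called Bayesian (Cockayne et al., 2019b).

So far this guarantee has come with slow convergence. Fifen, Karambal and Hennig (2026) build a Lanczos basis $Q_m$ from a reference vector, put $T_m=Q_m^\top AQ_m$, and condition the prior $\mathcal N(0,A^{-1})$ on $Q_m^\top b$. The result is an exact posterior, with covariance
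$$
\Sigma_m^\perp=A^{-1}-Q_mT_m^{-1}Q_m^\top,\qquad \operatorname{tr}(A\Sigma_m^\perp)=d-m. \tag{1}
$$
Halving this uncertainty takes $d/2$ products, and every fixed choice of $m$ independent functionals gives the same trace (Cockayne et al., 2019a). Starting Lanczos from $b$ instead gives BayesCG, whose mean is the conjugate gradient (CG) iterate and converges geometrically. But the directions then depend on $x_\star$, and the reported Gaussian is no longer a posterior. How fast can a solver converge if its uncertainty must be a true posterior?

We show that the answer is half as fast as CG. Along an eigenvector with eigenvalue $\lambda$, the estimate of a matrix-free method is $1-\rho(\lambda)$ times the solution, plus noise. Here $\rho$ is a polynomial whose degree is about the number of products. An ordinary solver has relative mean squared error $\rho(\lambda)^2$. A posterior mean is orthogonal to its own error, and this forces its relative mean squared error to be $\rho(\lambda)$. To reach the same error, the degree must double. Conversely, noise of the right variance turns a polynomial iteration into an exact posterior. Such a solver escapes (1) because it makes $d$ noisy observations in place of $m$ exact ones.

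**Contributions.** Write $s=\sqrt\kappa\,\operatorname{arccosh}(1/\varepsilon)$, so that CG reaches relative error $\varepsilon$ within $\lceil s/2\rceil$ steps.

1. **A Bayesian solver with geometric contraction.** For every $\alpha>0$ we obtain an exact Gaussian posterior with covariance at most $\varepsilon^2A^{-1}$, using at most
$$
s\cosh\alpha+\frac{\log(2d)}{\alpha}+4
$$
products in expectation (Theorem 6). The construction can also be run on the Krylov complement left by (1).

2. **The factor two is necessary.** In high dimension, every Bayesian solver needs $(1-o(1))s$ products (Theorem 11, Corollary 13). This holds for adaptive randomized algorithms with random stopping times and arbitrary beliefs. For symmetric beliefs and a fixed budget, it survives a constant total variation error in the posterior.

3. **The dependence on the dimension.** For small $\varepsilon$ and $d\ge(s/\varepsilon)^4$, the optimal number of products for a Gaussian posterior is
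$$
\Theta\!\left(s+\frac{\log d}{\log(e+s^{-1}\log d)}\right)
$$
(Theorem 12, Corollary 13). The second term has no counterpart for CG.

4. **Adaptation to the spectrum.** One reference Lanczos run and a few short probe runs give a solver that needs no spectral information. It is instance optimal on spectra with large multiplicities, up to a logarithmic factor in cost and a constant factor in error (Theorem 15). On individual matrices the gap to CG can be polynomial in $d$ (Corollary 16).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the posterior, Section 5 proves the lower bounds, and Section 6 treats individual spectra. Section 7 concludes.

## 2 Related Work

Four lines of work bear on our results. For each we state what we use and what we add.

### 2.1 Probabilistic Linear Solvers

Cockayne et al. (2019a) introduced BayesCG and proved the linear contraction in (1). They observed that directions chosen in advance give reliable uncertainty, whereas the CG directions give a fast mean. Reid et al. (2022) analyse the calibration of BayesCG under an empirical Krylov prior. Wenger et al. (2022) propagate the prior $\mathcal N(0,A^{-1})$ through Gaussian process regression, where the term $A^{-1}$ in (1) cancels. Fifen et al. (2026), our starting point, express (1) through a Schur complement and estimate it by Lanczos quadrature. All of these works condition on $m$ exact functionals.

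### 2.2 Calibration Without Conditioning

Cockayne et al. (2021) give up Bayes' rule and ask for *strong calibration*: the whitened error should be standard Gaussian when $x_\star$ is drawn from the prior. They prove this for stationary linear iterations, and Hegde, Pförtner and Cockayne (2026) extend it to affine iterations. Strong calibration constrains the marginal law of the error. It allows the error to be predictable from the reported mean, which a posterior does not. Vyas, Hegde and Cockayne (2025) obtain a $\chi^2$ form of calibration by running CG past the target tolerance and randomizing the mean. Their method is the closest precedent for our use of noise. Our results determine how much extra work is needed when the output must be a posterior. We know of no earlier lower bound of this kind.

### 2.3 Matrix-Vector Lower Bounds

Chewi et al. (2024) reduce adaptive algorithms on randomly rotated matrices to block Krylov methods, and deduce lower bounds for Gaussian sampling. Dereziński, Epperly and Meyer (2026) use this reduction to prove the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for randomized linear solvers, and Shamir (2026) gives a short direct proof. Lemma 9 is their reduction in Shamir's form. Choosing multiplicities according to the weights of an extremal problem is also taken from these works. The new ingredient is Lemma 10, which shows what the Bayesian property does to the Krylov polynomial.

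### 2.4 Polynomial Samplers and Lanczos Quadrature

Fox and Parker (2017) inject noise into Chebyshev iterations to sample from $\mathcal N(0,A^{-1})$. Our noise has a closely related covariance, but it is used to make the error independent of the estimate. Lemma 4 is the standard interpolation error formula for a Stieltjes function (see Frommer, Güttel and Schweitzer, 2014). Lemma 5 uses the known device of making an approximate sampler exact through a rare expensive branch (see Göbel et al., 2024). Section 6 uses stochastic Lanczos quadrature (Ubaru, Chen and Saad, 2017). It also reuses one polynomial for new right-hand sides, as Herre et al. (2026) do for CG.

## 3 Bayesian Solvers in the Matrix-Free Model

### 3.1 Problem Statement

Throughout, $d\ge2$, the matrix $A$ is fixed, $x_\star\sim\mathcal N(0,A^{-1})$ and $b=Ax_\star$. We write $\|y\|_A^2=y^\top Ay$. The symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$ form the class $\mathcal A_{\kappa,d}$. The letters $c,C$ denote positive absolute constants.

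A *solver* is a measurable randomized algorithm that receives $b$ and computes $M$ products with $A$. The query vectors and the number $M$ may be chosen adaptively. All other computation is exact and free. The solver returns an output $O$ that includes a vector $\hat x$. A fixed rule turns $(A,O)$ into a probability measure $\nu$ with mean $\hat x$, called the *belief*. The rule may refer to $A$, as (1) does, but the mean must be computed explicitly.

**Definition 1 (Bayesian solver).** A solver is *Bayesian on $A$* if $\operatorname{Law}(x_\star\mid O)=\nu$ almost surely. It is *$\delta$-Bayesian on $A$* if
$$
\mathbb E\,d_{\rm TV}\bigl(\operatorname{Law}(x_\star\mid O),\nu\bigr)\le\delta .
$$
Its beliefs are *symmetric* if $\nu$ is invariant under $y\mapsto2\hat x-y$. Its *cost* on $A$ is $\mathbb EM$, and its *risk* is $d^{-1}\mathbb E\|x_\star-\hat x\|_A^2$.

Gaussian beliefs are symmetric. Returning the prior has risk $1$, and the solver (1) has risk $1-m/d$. Let $\mathsf B(\kappa,\varepsilon,d)$ be the infimum of the worst-case cost on $\mathcal A_{\kappa,d}$, over solvers with Gaussian beliefs that are Bayesian and have risk at most $\varepsilon^2$ on every matrix in that class.

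### 3.2 The Chebyshev Iteration

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. For $K>1$ put
$$
\theta_K=\log\frac{\sqrt K+1}{\sqrt K-1}\ \ge\ \frac2{\sqrt K}.
$$
The *Chebyshev residual polynomial* of a positive interval $[\lambda_-,\lambda_+]$ with ratio $K=\lambda_+/\lambda_-$ is
$$
r(\lambda)=\frac{1}{\cosh(k\theta_K)}\,\mathcal T_k\!\left(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\right). \tag{2}
$$
It satisfies $r(0)=1$. Its zeros lie in the interval, and $|r|\le1/\cosh(k\theta_K)$ there.

On $\mathcal A_{\kappa,d}$, the estimate $(I-r(A))x_\star$ with $k=\lceil s/2\rceil$ has risk at most $\varepsilon^2$. So does the $k$-th CG iterate, by its optimality in the $A$-norm. Reporting the covariance $r(A)^2A^{-1}$ makes the Chebyshev estimate strongly calibrated. Strong calibration therefore costs nothing extra on this class.

## 4 Exact Posteriors from Polynomial Iterations

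### 4.1 The Posterior Identity

**Proposition 2 (Polynomial posterior).** *Let $\rho$ be a polynomial with $\rho(0)=1$ and $0\preceq\rho(A)\preceq I$, and put $q(\lambda)=(1-\rho(\lambda))/\lambda$. Let*
$$
\hat x=q(A)b+\zeta,\qquad\zeta\sim\mathcal N\bigl(0,\rho(A)q(A)\bigr), \tag{3}
$$
*with $\zeta$ independent of $x_\star$. Then*
$$
x_\star\mid\hat x\sim\mathcal N(\hat x,\Sigma),\qquad\Sigma=\rho(A)A^{-1}=A^{-1}-q(A). \tag{4}
$$

*Proof.* Write $\rho,q$ for $\rho(A),q(A)$. The vectors $\hat x=(I-\rho)x_\star+\zeta$ and $x_\star-\hat x=\rho x_\star-\zeta$ are jointly Gaussian. Their cross-covariance is $\rho A^{-1}(I-\rho)-\rho q=0$, so they are independent. The covariance of $x_\star-\hat x$ is $\rho^2A^{-1}+\rho q=\rho A^{-1}$. ∎

Formula (4) has the form of (1), with the rank-$m$ term replaced by $q(A)$. The risk is $d^{-1}\operatorname{tr}\rho(A)$.

**Remark 3 (Other Gaussian priors).** Suppose $f\sim\mathcal N(0,\Sigma_0)$ is observed through $b=Jf$, and $A=J\Sigma_0J^\top\succ0$. Then $A^{-1}b\sim\mathcal N(0,A^{-1})$, and $f-\Sigma_0J^\top A^{-1}b$ is independent of $b$. Hence
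$$
f\mid\hat x\sim\mathcal N\bigl(\Sigma_0J^\top\hat x,\ \Sigma_0-\Sigma_0J^\top q(A)J\Sigma_0\bigr).
$$
This covers general linear systems with Gaussian priors, and Gaussian process regression. No inverse remains in the covariance.

### 4.2 Sampling the Noise

The covariance of $\zeta$ is a polynomial in $A$, but its square root is not. The next two lemmas let us sample $\zeta$ exactly.

**Lemma 4 (Inverse square root).** *Let $r(\lambda)=\prod_{j=1}^k(1-\lambda/\vartheta_j)$ with $k\ge1$ and $0<\vartheta_1\le\dots\le\vartheta_k$. There is a polynomial $\phi$ of degree less than $k$ such that, for all $\lambda>0$,*
$$
\sqrt\lambda\,\phi(\lambda)=1-r(\lambda)h(\lambda),\qquad0<h(\lambda)\le\frac1{1+\sqrt{\lambda/\vartheta_1}} .
$$

*Proof.* Define
$$
\phi(\lambda)=\frac1\pi\int_0^\infty\frac{r(-t)-r(\lambda)}{(\lambda+t)\,r(-t)}\frac{dt}{\sqrt t},\qquad
h(\lambda)=\frac{\sqrt\lambda}\pi\int_0^\infty\frac1{(\lambda+t)\,r(-t)}\frac{dt}{\sqrt t}.
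$$
The quotient $(r(-t)-r(\lambda))/(\lambda+t)$ is a polynomial of total degree $k-1$, while $r(-t)\ge1$ has degree $k$. So the first integral converges coefficientwise and defines a polynomial in $\lambda$. The identity follows from $\pi^{-1}\int_0^\infty(\lambda+t)^{-1}t^{-1/2}dt=\lambda^{-1/2}$. For the bound on $h$, use $r(-t)\ge1+t/\vartheta_1$ and partial fractions. ∎

**Lemma 5 (Exact correction).** *If $0\preceq(1-d^{-2})^2\,\Gamma\preceq\widetilde\Gamma\preceq\Gamma$, there is a probability measure $\mu$ such that*
$$
\mathcal N(0,\Gamma)=(1-d^{-1})\,\mathcal N(0,\widetilde\Gamma)+d^{-1}\mu .
$$

*Proof.* The two covariances have the same range. On that range $\widetilde\Gamma^{-1}\succeq\Gamma^{-1}$, so the density of $\mathcal N(0,\widetilde\Gamma)$ relative to $\mathcal N(0,\Gamma)$ is at most
$$
(\det\Gamma/\det\widetilde\Gamma)^{1/2}\le(1-d^{-2})^{-d}\le(1-d^{-1})^{-1}.
$$
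Thus $\mathcal N(0,\Gamma)-(1-d^{-1})\mathcal N(0,\widetilde\Gamma)$ is a nonnegative measure of mass $1/d$. ∎

We apply this with $\Gamma=\rho(A)q(A)$. With probability $1-1/d$, the solver takes a *regular branch* and uses a cheap vector $\tilde\zeta\sim\mathcal N(0,\widetilde\Gamma)$. Otherwise it reads all of $A$ with $d$ products and samples from $\mu$. The noise then has exactly the law in (3), and the rare branch adds at most one to the cost. The choice of branch is not part of the output.

### 4.3 The Bayesian Chebyshev Solver

**Theorem 6 (Geometric contraction).** *Let $\kappa>1$, $0<\varepsilon<1$ and $\alpha>0$. There is a solver with Gaussian beliefs and the following properties.*

*(i) It is Bayesian on every $A$ with $0\prec A\preceq\kappa I$.*

*(ii) Its covariance satisfies $\Sigma\preceq\varepsilon^2A^{-1}$ for every $A\in\mathcal A_{\kappa,d}$.*

*(iii) Its cost is at most $s\cosh\alpha+\alpha^{-1}\log(2d)+4$.*

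*Proof.* **Step 1: The polynomial.** Put $L=\kappa\cosh^2\alpha$ and $k=\lceil\operatorname{arccosh}(1/\varepsilon)/\theta_L\rceil$, so that $2k\le s\cosh\alpha+2$. Let $r$ be the polynomial (2) of degree $k$ for $[1,L]$, and set $\rho=r^2$. Then $\rho\le\varepsilon^2$ on $[1,\kappa]$.

The polynomial $1-\rho$ vanishes at $0$ and $L+1$. It is positive between these points and negative outside them. Hence $1-\rho=\lambda(L+1-\lambda)\sigma$, where $\sigma$ has degree $2k-2$ and is nonnegative on $\mathbb R$. Such a polynomial is a sum of two squares, so
$$
q(\lambda)=(L+1-\lambda)\bigl(p_1(\lambda)^2+p_2(\lambda)^2\bigr),\qquad\deg p_1,\deg p_2\le k-1 .
$$
Proposition 2 gives (i) and (ii), provided we can sample the noise.

**Step 2: The remaining square root.** The matrix $B=(L+1)I-A$ has spectrum in $[L+1-\kappa,L+1]$. This interval has ratio $K\le L/(L-\kappa)=\coth^2\alpha$, so $\theta_K\ge2\alpha$. Put $t=\lceil\log(2d)/(2\alpha)\rceil$. The square of the degree-$t$ polynomial (2) for this interval lies between $0$ and $4e^{-4\alpha t}\le d^{-2}$ on it. Apply Lemma 4 to that square, and put $\psi(u)=u\phi(u)$. Then $\deg\psi\le2t$ and
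$$
(1-d^{-2})^2B\preceq\psi(B)^2\preceq B .
$$

**Step 3: The cost.** For independent standard Gaussian vectors $\xi_1,\xi_2$, set
$$
\tilde\zeta=r(A)\psi(B)\bigl(p_1(A)\xi_1+p_2(A)\xi_2\bigr).
$$
All the matrices commute, so the covariance of $\tilde\zeta$ satisfies the hypothesis of Lemma 5. The vector $q(A)b+\tilde\zeta$ has the form $\sum_{j=0}^{2k+2t-1}A^jy_j$, where each $y_j$ is a known combination of $b,\xi_1,\xi_2$. Horner's rule evaluates it with $2k+2t-1$ products. Including the rare branch, the cost is at most $2k+2t$. This gives (iii). ∎

If $\log(2d)\le s$, the choice $\alpha=(\log(2d)/s)^{1/3}$ gives cost $s+O(s^{1/3}\log^{2/3}d)$.

**Remark 7 (Fixed budget).** Always taking the regular branch gives a solver with a deterministic number of products and no larger risk. The joint law of $(O,x_\star)$ changes by at most $1/d$ in total variation, so this solver is $(2/d)$-Bayesian.

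**Remark 8 (The Krylov complement).** Let $Q_m$ come from a reference vector independent of $b$, and let $Q_{m,\perp}$ complete it to an orthogonal matrix. Put $W=(I-Q_mT_m^{-1}Q_m^\top A)Q_{m,\perp}$. Then $W^\top AQ_m=0$, and $S_\perp=W^\top AW$ is the Schur complement studied by Fifen et al. (2026). Moreover,
$$
x_\star=Q_mT_m^{-1}Q_m^\top b+WS_\perp^{-1}W^\top b,
$$
where $W^\top b\sim\mathcal N(0,S_\perp)$ is independent of $Q_m^\top b$. A product with $S_\perp$ costs one product with $A$. Given bounds on the spectrum of $S_\perp$, Theorem 6 applies to the second term after rescaling. It yields an exact posterior with covariance at most $\varepsilon^2\Sigma_m^\perp$, and the ratio of those bounds replaces $\kappa$ in the cost.

## 5 Lower Bounds for All Bayesian Solvers

Fix a positive diagonal matrix $\Lambda$. Let $U$ be Haar orthogonal and let $z\sim\mathcal N(0,I)$ be independent of it. Run the solver on $A=U\Lambda U^\top$ with $x_\star=U\Lambda^{-1/2}z$, and define the whitened error
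$$
e=\Lambda^{1/2}U^\top(x_\star-\hat x).
$$
Then $d^{-1}\mathbb E\|e\|^2$ is the risk averaged over rotations of $\Lambda$.

### 5.1 Reduction to Krylov Form

**Lemma 9 (Krylov representation, after Chewi et al., 2024, and Shamir, 2026).** *Let $2n\le d$. On an enlarged probability space there are vectors $g_1,\dots,g_n$ such that $z,g_1,\dots,g_n$ are independent standard Gaussians and, on the event $\{M<n\}$,*
$$
e=\rho(\Lambda)z+\Lambda^{1/2}\sum_{j=1}^np_j(\Lambda)g_j . \tag{5}
$$
*Here $\rho,p_j$ are real polynomials with $\rho(0)=1$, $\deg\rho\le n$ and $\deg p_j\le n-1$. Their coefficients may depend on all the randomness.*

*Proof.* Condition on the solver's seed. Let $y_1,\dots,y_{n-1}$ be its first $n-1$ queries, padded with zeros. Let $y_n=\hat x$ if $M<n$, and $y_n=0$ otherwise.

We expose $U$ gradually. Each step evaluates $U$ or $U^\top$ at a vector determined by the past. By invariance of Haar measure, $U$ remains uniform among the orthogonal matrices consistent with the exposed values.

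First expose $z$ and $b=U\Lambda^{1/2}z$, and put $W_0=\operatorname{span}\{\Lambda^{1/2}z\}$. At round $j$, the map $U$ is known on a space $W_{j-1}$ of dimension at most $2j-1$, and $y_j$ is determined. Choose a unit vector $w_j\perp UW_{j-1}$ with $y_j\in UW_{j-1}+\operatorname{span}\{w_j\}$. Expose $U^\top w_j$, which is uniform on the unit sphere of $W_{j-1}^\perp$. Let $\Pi$ project onto $W_{j-1}$ and let $h_j$ be a fresh standard Gaussian. Then
$$
g_j=\Pi h_j+\|h_j-\Pi h_j\|\,U^\top w_j
$$
is standard Gaussian given the past, and $U^\top y_j\in W_{j-1}+\operatorname{span}\{g_j\}$. Expose $Ay_j=U(\Lambda U^\top y_j)$, and set $W_j=W_{j-1}+\operatorname{span}\{g_j,\Lambda U^\top y_j\}$.

By induction, $W_j$ lies in the span of the vectors $\Lambda^k\Lambda^{1/2}z$ and $\Lambda^kg_i$ with $k,i\le j$. Hence $U^\top y_n=q(\Lambda)\Lambda^{1/2}z-\sum_jp_j(\Lambda)g_j$, with all degrees at most $n-1$. Put $\rho=1-\lambda q$. ∎

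### 5.2 The Error of a Posterior Mean

Let $\lambda_i$ be the distinct eigenvalues of $\Lambda$, with multiplicities $d_i$. Write $z_i,e_i,g_{j,i}$ for the corresponding blocks of $z,e,g_j$. Define
$$
v(\lambda)=\rho(\lambda)^2+\lambda\sum_jp_j(\lambda)^2,\qquad\beta=\Pr[M<n].
$$
By (5), the squared error per coordinate at $\lambda_i$ is about $v(\lambda_i)$. The next lemma shows that for a Bayesian solver it is also about $\rho(\lambda_i)$.

**Lemma 10 (The error equals the residual polynomial).** *Let $0<\eta\le1/4$, and suppose that $d_i\ge40\eta^{-2}(n+\log d)$ for all $i$.*

*(i) Suppose the solver has symmetric beliefs and is $\delta$-Bayesian on every rotation of $\Lambda$. There is an event $\mathcal E\subseteq\{M<n\}$ of probability at least $\beta-2\delta-1/d$ on which, for all $i$,*
$$
|\rho(\lambda_i)-v(\lambda_i)|\le\eta,\qquad\|e_i\|^2\ge(1-\eta)\,d_i\,v(\lambda_i). \tag{6}
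$$

*(ii) Suppose the solver has arbitrary beliefs and is Bayesian on every rotation of $\Lambda$. There are an event $\mathcal G\subseteq\{M<n\}$ of probability at least $\beta-1/d$ and random variables $Y_i\ge0$ such that*
$$
\mathbb EY_i=d_i^{-1}\mathbb E\|e_i\|^2,\qquad\mathbb E\bigl[\mathbf 1_{\mathcal G}\,|\rho(\lambda_i)-Y_i|\bigr]\le2\eta .
$$

*Proof.* Put $\tau=\eta/2$ and $G_i=[z_i,g_{1,i},\dots,g_{n,i}]$. Let $\mathbf u$ be the first coordinate vector of $\mathbb R^{n+1}$. By (5), $e_i=G_i\mathbf c_i$, where $\mathbf u^\top\mathbf c_i=\rho(\lambda_i)$ and $\|\mathbf c_i\|^2=v(\lambda_i)$.

For $k\le d_i$, the singular values of a $d_i\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt{d_i}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t^2=2\log(4d^2)$. Then
$$
(\sqrt{n+1}+t)^2\le10(n+\log d)\le\tau^2d_i .
$$
Let $\mathcal G$ be the event that $M<n$ and that all singular values of all the matrices $G_i/\sqrt{d_i}$ lie in $[1-\tau,1+\tau]$. A union bound gives $\Pr(\mathcal G)\ge\beta-1/(2d)$. The second inequality of (6) holds on $\mathcal G$, since $(1-\tau)^2\ge1-\eta$.

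*(i)* Fix $U$. The law of $(O,x_\star)$ is within $\delta$ in total variation of the law obtained by redrawing $x_\star$ from the belief. The latter is invariant under $(O,y)\mapsto(O,2\hat x-y)$. So the laws of $2\hat x-x_\star$ and $x_\star$ are within $2\delta$ of each other. After whitening and averaging over $U$, the law of $z-2e$ is within $2\delta$ of $\mathcal N(0,I)$.

The singular value bound with $k=1$ now shows that
$$
\|z_i-2e_i\|/\sqrt{d_i}\in[1-\tau,1+\tau]\quad\text{for all }i,
$$
except with probability $2\delta+1/(2d)$. Let $\mathcal E$ be the intersection of this event with $\mathcal G$. Since $z_i-2e_i=G_i(\mathbf u-2\mathbf c_i)$, on $\mathcal E$ we have
$$
\frac{1-\tau}{1+\tau}\le\|\mathbf u-2\mathbf c_i\|\le\frac{1+\tau}{1-\tau}.
$$
But $\|\mathbf u-2\mathbf c_i\|^2=1-4\rho(\lambda_i)+4v(\lambda_i)$. Therefore $|\rho(\lambda_i)-v(\lambda_i)|\le\tau/(1-\tau)^2\le\eta$.

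*(ii)* Let $\mathcal F$ be generated by $U$ and $O$. The belief has mean $\hat x$, so $z-e=\mathbb E[z\mid\mathcal F]$. It follows that $\mathbb E\|e_i\|^2\le d_i$ and
$$
\mathbb E[\|z_i\|^2\mid\mathcal F]=\|z_i-e_i\|^2+\mathbb E[\|e_i\|^2\mid\mathcal F].
$$
Put $Y_i=(\|e_i\|^2+\mathbb E[\|e_i\|^2\mid\mathcal F])/(2d_i)$. Expanding $\|z_i-e_i\|^2$ gives
$$
\frac{z_i^\top e_i}{d_i}-Y_i=\frac{\|z_i\|^2-\mathbb E[\|z_i\|^2\mid\mathcal F]}{2d_i}.
$$
Since $\operatorname{Var}\|z_i\|^2=2d_i$, the right side has expected absolute value at most $(2d_i)^{-1/2}\le\tau$. On $\mathcal G$,
$$
\left|\frac{z_i^\top e_i}{d_i}-\rho(\lambda_i)\right|
=\left|\mathbf u^\top\Bigl(\frac{G_i^\top G_i}{d_i}-I\Bigr)\mathbf c_i\right|
\le(2\tau+\tau^2)\|\mathbf c_i\|\le3\tau\frac{\|e_i\|}{\sqrt{d_i}} .
$$
The last quantity has expectation at most $3\tau$. The two bounds add up to $4\tau=2\eta$. ∎

### 5.3 The Factor Two

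**Theorem 11 (Half speed is optimal).** *Let $\kappa>1$, $n\ge1$ and $0<\gamma\le1/4$. Put $H=\cosh^2(n\theta_\kappa/2)$, and suppose that*
$$
d\ge100\,\gamma^{-3}H^2\,n\,(n+\log d). \tag{7}
$$
*Consider a solver that is either Bayesian on all of $\mathcal A_{\kappa,d}$, in which case put $\delta=0$, or $\delta$-Bayesian on all of it with symmetric beliefs. Suppose that on each matrix of the class it uses fewer than $n$ products with probability at least $\beta_0$. Then on some matrix of the class its risk is at least*
$$
\frac{\beta_0-2\delta-6\gamma}{\cosh^2(n\theta_\kappa/2)} .
$$

*Proof.* **Step 1: The spectrum.** Let $1=\lambda_0<\dots<\lambda_n=\kappa$ be the points where the degree-$n$ polynomial (2) for $[1,\kappa]$ equals $(-1)^i/\cosh(n\theta_\kappa)$. Every polynomial $p$ of degree at most $n$ satisfies
$$
p(0)=\sum_i\ell_i\,p(\lambda_i),\qquad\ell_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.
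$$
The sign of $\ell_i$ is $(-1)^i$. Applying the formula to $1$ and to (2) gives $\sum\ell_i=1$ and $\sum|\ell_i|=\cosh(n\theta_\kappa)=2H-1$. So the positive parts satisfy $\sum\ell_i^+=H$.

Put $\eta=\gamma/H$. Choose integers $d_i$ with sum $d$ such that
$$
d_i\ge40\eta^{-2}(n+\log d)+(1-\gamma)\,d\,\ell_i^+/H .
$$
This is possible because (7) gives $(n+1)\bigl(40\eta^{-2}(n+\log d)+1\bigr)\le\gamma d$. Note also that $1/d\le\gamma$. The average risk is at least $(1-\gamma)S/H$, where
$$
S=\sum_i\ell_i^+\,d_i^{-1}\,\mathbb E\|e_i\|^2 .
$$
We may assume $\beta_0-2\delta-6\gamma>0$. It then suffices to show that $S\ge\beta_0-2\delta-5\gamma$.

**Step 2: Symmetric beliefs.** On $\mathcal E$, the inequalities (6) and $v(\lambda_i)\ge0$ give
$$
1=\sum_i\ell_i\rho(\lambda_i)\le\sum_i\ell_i^+v(\lambda_i)+2\gamma\le\frac1{1-\gamma}\sum_i\ell_i^+\frac{\|e_i\|^2}{d_i}+2\gamma .
$$
Hence $S\ge(1-3\gamma)\Pr(\mathcal E)\ge\beta_0-2\delta-4\gamma$.

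**Step 3: Arbitrary beliefs.** On $\mathcal G$ we have
$$
1\le\sum_i\ell_i^+Y_i+\sum_i|\ell_i|\,|\rho(\lambda_i)-Y_i| .
$$
Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. Lemma 10(ii) gives $\beta_0-\gamma\le S+4\gamma$. ∎

For comparison, CG has risk at most $\cosh^{-2}(n\theta_\kappa)$. This is the right order for unrestricted solvers. Indeed, the second inequality of (6) holds on $\mathcal G$ for every solver, and Cauchy–Schwarz gives $\sum|\ell_i|\rho(\lambda_i)^2\ge1/\cosh(n\theta_\kappa)$. Taking multiplicities proportional to $|\ell_i|$ then yields the matching bound, as in Shamir (2026). The Bayesian requirement replaces $n$ by $n/2$.

### 5.4 The Dependence on the Dimension

**Theorem 12 (The dimension term is necessary).** *There are absolute constants $c,\varepsilon_0,d_0>0$ with the following property. Let $\kappa\ge2$, $\varepsilon\le\varepsilon_0$ and $d\ge d_0$, and let $n\ge1$ be an integer. Suppose a solver with symmetric beliefs is $(1/10)$-Bayesian, has risk at most $\varepsilon^2$ and has cost at most $n/2$ on all of $\mathcal A_{\kappa,d}$. Then*
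$$
n\ge\frac{c\log d}{\log(e+s^{-1}\log d)} .
$$

*Proof.* We may assume $n\le\log d$. Take as eigenvalues the zeros of $\mathcal T_{n+1}$ mapped to $[1,2]$ and the zeros of $\mathcal T_{2n+1}$ mapped to $[\kappa/2,\kappa]$. Give each a multiplicity of at least $d/(4n+4)$. For large $d$, Lemma 10(i) applies with $\eta=d^{-1/3}$. Since $\mathbb EM\le n/2$, we have $\beta\ge1/2$, and so $\Pr(\mathcal E)\ge1/4$. Fix an outcome in $\mathcal E$ with $\|e\|^2\le4\varepsilon^2d$.

**Step 1: $\rho$ is bounded far beyond the spectrum.** The polynomial $v-\rho$ has degree at most $2n$. By (6), its modulus is at most $\eta$ at the $2n+1$ nodes in $[\kappa/2,\kappa]$. By discrete orthogonality, its Chebyshev coefficients on that interval have modulus at most $2\eta$.

Put $R=d^{1/(8n)}/8$. If $R<1$, then $n>\log d/(8\log8)$ and we are done. Otherwise put $L=R\kappa$. For $\lambda\in[0,L]$ we have $|\mathcal T_j(4\lambda/\kappa-3)|\le(8R)^j$, and therefore
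$$
\rho(\lambda)^2-\rho(\lambda)\le v(\lambda)-\rho(\lambda)\le4\eta(8R)^{2n}=4d^{-1/12}\le2 .
$$
Thus $|\rho|\le2$ on $[0,L]$.

The function $w\mapsto\rho(L\sin^2w)$ is a trigonometric polynomial of degree at most $2n$, bounded by $2$ on $\mathbb R$. It is therefore bounded by $2e^{2n|\operatorname{Im}w|}$ on $\mathbb C$. Since $|\operatorname{Im}w|\le|\sin w|$,
$$
|\rho(\lambda)|\le2\exp\bigl(2n\sqrt{|\lambda|/L}\bigr)\qquad(\lambda\in\mathbb C). \tag{8}
$$

**Step 2: $\rho$ falls from $1$ to order $\varepsilon$.** Write $\rho(\lambda)=\sum_ja_j\mathcal T_j(2\lambda-3)$. By (6), the mean of $\rho^2$ over the $n+1$ nodes in $[1,2]$ is at most $64\varepsilon^2/3$. This mean equals $a_0^2+\frac12\sum_{j\ge1}a_j^2$, so $|a_j|\le7\varepsilon$.

If an analytic function is bounded by $F$ on the Bernstein ellipse of parameter $\varrho$, its Chebyshev coefficients are bounded by $2F\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). The ellipse of parameter $36$ for $[1,2]$ lies in $|\lambda|\le11$. So (8) gives $|a_j|\le4e^{7n/\sqrt L}36^{-j}$. Combining the two bounds, and using $|\mathcal T_j(-3)|\le6^j$ and $36^{2/3}>10$,
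$$
1=\rho(0)\le\sum_{j\ge0}6^j(7\varepsilon)^{1/3}\bigl(4e^{7n/\sqrt L}36^{-j}\bigr)^{2/3}\le C\varepsilon^{1/3}e^{5n/\sqrt L}.
$$
For small $\varepsilon_0$ this implies $n\ge c\sqrt R\,s$. Since $n\le\log d$,
$$
\frac{\log d}{8n}=\log(8R)\le C\log(e+s^{-1}\log d),
$$
which is the claim. ∎

**Corollary 13 (The complexity of a Bayesian solve).** *Suppose $d\ge(s/\varepsilon)^4$.*

*(i) If $\kappa\to\infty$, $\varepsilon\to0$ and $\log d=o(s)$, then*
$$
\mathsf B(\kappa,\varepsilon,d)=(1+o(1))\,s .
$$
*The same holds if arbitrary beliefs are allowed.*

*(ii) Uniformly in $\kappa\ge2$ and in $\varepsilon$ below an absolute constant,*
$$
\mathsf B(\kappa,\varepsilon,d)=\Theta\!\left(s+\frac{\log d}{\log(e+s^{-1}\log d)}\right).
$$

*Proof.* The upper bounds follow from Theorem 6. Take $\alpha=(\log(2d)/s)^{1/3}$ for (i), and $\alpha=\frac12\log(e+s^{-1}\log d)$ for (ii).

For the lower bounds, put $a=\operatorname{arccosh}(1/\varepsilon)$, so that $\varepsilon^2\le4e^{-2a}$. Since $\log(s/\varepsilon)\le2s$, we have $d/\log d\ge s^3\varepsilon^{-4}/8$. Hence (7) holds whenever $\gamma$ is fixed, $s$ is large, $n\le s$ and $H\le\varepsilon^{-2}$.

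*(i)* Fix $0<u<1/4$ and suppose the cost is at most $(1-2u)s$. For $n=\lceil(1-u)s\rceil$, Markov's inequality gives $\Pr[M<n]\ge u$. Since $\theta_\kappa\sqrt\kappa\to2$, eventually $n\theta_\kappa\le(2-u)a$. Thus $H\varepsilon^2\le4e^{-ua}\to0$. Theorem 11 with $\gamma=u/12$ gives risk at least $u/(2H)>\varepsilon^2$, a contradiction.

*(ii)* Suppose the cost is at most $s/4$, and take $n=\lceil s/2\rceil$. Then $\Pr[M<n]\ge1/2$. For $\kappa\ge2$ we have $\theta_\kappa\sqrt\kappa\le5/2$, so $H\varepsilon^2\le4e^{2-3a/4}$. Theorem 11 with $\gamma=1/24$ gives a contradiction for small $\varepsilon$. Thus the cost exceeds $s/4\ge1$. Theorem 12, with $n$ equal to twice the cost rounded up, supplies the second term. ∎

For a fixed budget we can take $\beta_0=1$. The lower bound in (i) then also holds for $\delta$-Bayesian solvers with symmetric beliefs, for any fixed $\delta<1/2$. For $\delta>0$ it is matched by Remark 7. So the factor two does not depend on demanding an exact posterior.

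## 6 Adapting to the Spectrum by Lanczos Quadrature

CG benefits from clusters and outliers without being told about them. For Bayesian solvers, the corresponding benchmark on a given matrix is
$$
V_n(A)=\min\Bigl\{d^{-1}\operatorname{tr}r(A)^2:\ \deg r\le n,\ r(0)=1,\ \|r(A)\|_2\le\tfrac54\Bigr\}.
$$
This is the risk of the best polynomial iteration that amplifies no component of the error by more than $5/4$.

### 6.1 From a Stable Iteration to a Posterior

**Proposition 14 (Conversion).** *Let $r$ be as in Lemma 4, of degree $k$. There is a solver with Gaussian beliefs and cost $O(k\log d)$ such that, on every $A\succ0$ with $\|r(A)\|_2\le3/2$, it is Bayesian and its covariance satisfies $\Sigma\preceq2r(A)^2A^{-1}$.*

*Proof.* Take $\phi$ from Lemma 4, and let $t$ be the least integer with $(11/12)^t\le1/(4800d^2)$. Define
$$
D=r^2+\lambda\phi^2,\qquad\Delta=(1-D)^2(1-D/6)^t,\qquad P=\frac{1-\Delta}{D},\qquad\rho=r^2P. \tag{9}
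$$
As a polynomial in $D$, the expression $1-\Delta$ has no constant term. So all four are polynomials in $\lambda$, of degree $O(k\log d)$. Since $D(0)=1$, we have $\rho(0)=1$.

Fix an eigenvalue $\lambda$ of $A$ and put $f=\sqrt\lambda\,\phi=1-rh$, so that $D=r^2+f^2$.

- If $\lambda<\vartheta_1$, then $0<r<1$ and $1-r\le f\le1$. Hence $1/2\le D\le2$ and $|1-D|\le\max(1-r^2,f^2)\le2f$.
- If $\lambda\ge\vartheta_1$, then $h\le1/2$, so $1/4\le1-|r|/2\le f\le7/4$. Hence $4/5\le D\le6$ and $|1-D|\le5\le20f$.

In both cases $f>0$, $1/2\le D\le6$ and $|1-D|\le20f$. It follows that $0\le\Delta\le1/2$ and $1/12\le P\le2$, and that
$$
0\le\frac{\Delta}{f^2P}\le4800\,(11/12)^t\le d^{-2}.
$$
Now $1-\rho=\Delta+f^2P\ge0$, so $0\le\rho\le\min(1,2r^2)$. With $q=(1-\rho)/\lambda$,
$$
\rho q=(r\phi P)^2\Bigl(1+\frac\Delta{f^2P}\Bigr).
$$
Thus, for $\xi\sim\mathcal N(0,I)$, the vector $\tilde\zeta=(r\phi P)(A)\xi$ satisfies the hypothesis of Lemma 5. Proposition 2 completes the proof. ∎

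### 6.2 Instance Optimality

The polynomial $r$ can be learned before $b$ is seen. Short probe runs estimate its risk, and one longer run controls its norm.

> **Algorithm 1: Bayesian solver with a learned polynomial**
>
> **Input:** products with $A$, vector $b$, degree $n$, failure probability $\gamma\in(0,1)$.
>
> **Phase 1: reference runs**
> 1. Set $N=\lceil32\log(4d/\gamma)\rceil$. Draw independent $v_{\rm ref},\xi_1,\dots,\xi_N\sim\mathcal N(0,I)$.
> 2. Run $Nn$ Lanczos steps from $v_{\rm ref}$, and $n$ steps from each $\xi_j$.
>
> **Phase 2: choice of polynomial**
>
> 3. Minimize $N^{-1}\sum_j\|r(A)\xi_j\|^2$ over real polynomials with $\deg r\le n$ and $r(0)=1$, subject to $\|r(A)^Nv_{\rm ref}\|\le(5/4)^N\|v_{\rm ref}\|$.
> 4. Replace each zero of $r$ by its modulus, keeping $r(0)=1$. If $r\equiv1$, return the prior.
>
> **Phase 3: posterior**
>
> 5. Form $\rho$ by (9), and compute $\hat x$ by (3), sampling the noise as in Proposition 14.
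> 6. Return $\hat x$ and $\rho$, which specify the belief (4).

Phase 2 is a convex problem in the coefficients of $r$. It needs no products, because every vector in it lies in a Krylov space from Phase 1. Both phases can be reused for later right-hand sides. If the rare branch finds that $\|r(A)\|_2>3/2$, it may return any output.

**Theorem 15 (Instance optimality).** *Let $A\succ0$ and $n\ge1$.*

*(i) **Upper bound.** Algorithm 1 has cost $O(n\log(d/\gamma))$. With probability at least $1-\gamma$ over Phase 1, the solver run in Phase 3 is Bayesian on $A$ and has risk at most $6V_n(A)$.*

*(ii) **Lower bound.** Suppose each eigenvalue of $A$ has multiplicity at least $640(n+\log d)$. Consider any solver with symmetric beliefs that is $(1/10)$-Bayesian and has cost at most $n/2$ on every rotation $UAU^\top$. Its risk, averaged over rotations, is at least $\frac3{16}V_n(A)$. The solver may know the spectrum.*

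*Proof.* *(i)* Phase 1 uses at most $2Nn$ products, and Proposition 14 bounds the cost of Phase 3.

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $A$. The bound $\Pr(|\chi_N^2/N-1|>1/2)\le2e^{-N/32}$ shows that
$$
\tfrac12\le N^{-1}\sum_j(u_i^\top\xi_j)^2\le\tfrac32\quad\text{for all }i,
$$
except with probability $\gamma/2$. Also, $|u_i^\top v_{\rm ref}|\ge\gamma/(4d)$ for all $i$, except with probability $\gamma/4$. Finally, $\|v_{\rm ref}\|^2\le4d/\gamma$, except with probability $\gamma/4$. Assume that all three statements hold.

Every polynomial that is feasible in line 3 then satisfies
$$
\|r(A)\|_2\le\tfrac54(4d/\gamma)^{3/(2N)}\le\tfrac54e^{3/64}<\tfrac32 .
$$
In particular, the feasible matrices $r(A)$ form a compact set, and the minimum exists. The minimizer defining $V_n(A)$ is feasible, and the objective lies between $\frac12$ and $\frac32$ times $\operatorname{tr}r(A)^2$. So the chosen polynomial satisfies $d^{-1}\operatorname{tr}r(A)^2\le3V_n(A)$.

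Line 4 cannot increase $|r|$ on $(0,\infty)$, since $\bigl||w|-\lambda\bigr|\le|w-\lambda|$ for $w\in\mathbb C$ and $\lambda>0$. Proposition 14 now applies. If $r\equiv1$, the prior has risk $1\le3V_n(A)$.

*(ii)* Apply Lemma 10(i) with $\eta=1/4$. Since $\beta\ge1/2$, we have $\Pr(\mathcal E)\ge1/4$. On $\mathcal E$, every eigenvalue satisfies $\rho^2\le v\le\rho+1/4$, so $|\rho|\le5/4$ on the spectrum. Thus $\rho$ is feasible for $V_n(A)$. By (6), on $\mathcal E$,
$$
d^{-1}\|e\|^2\ge\tfrac34\,d^{-1}\operatorname{tr}\rho(A)^2\ge\tfrac34V_n(A).
$$
Taking expectations gives the claim. ∎

Part (i) has no multiplicity assumption. The classical bounds for CG exhibit a polynomial of degree $n$ with $r(0)=1$ and $\|r(A)\|_2\le\varepsilon<1$. Any such polynomial gives $V_n(A)\le\varepsilon^2$. So each of these bounds, including those for clusters and outliers, transfers to a Bayesian solver at a logarithmic factor in cost.

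### 6.3 A Bulk with Outliers

CG may amplify the error on a small part of the spectrum if that lowers the total. Lemma 10 forbids this for a posterior mean, and the restriction can be expensive.

**Corollary 16 (Polynomial separation from CG).** *For every sufficiently large $d$ there is a spectrum with the following properties.*

*(i) On each of its rotations, one CG step has risk $O(d^{-1/7})$.*

*(ii) Every solver with symmetric beliefs that is $(1/10)$-Bayesian and has cost at most $\lfloor d^{1/7}\rfloor/2$ on all its rotations has average risk at least $1/8$.*

*Proof.* Put $n=\lfloor d^{1/7}\rfloor$ and $K=40n^2$. Take as outliers the zeros of $\mathcal T_{4n}$ mapped to $[0,K]$, each with multiplicity $\lceil640(n+\log d)\rceil$. Let all other eigenvalues equal $1$. The outliers occupy $O(n^2)$ dimensions.

*(i)* The estimate $\hat x=b$ has risk $d^{-1}\operatorname{tr}(I-A)^2=O(n^6/d)$. The first CG iterate is the best multiple of $b$ in the $A$-norm, so its risk is no larger.

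*(ii)* Let $r$ be feasible for $V_n(A)$, and let $F$ be the maximum of $|r|$ on $[0,K]$. Substitute $\lambda=K(1-\cos w)/2$. Every $w\in[0,\pi]$ is within $\pi/(8n)$ of an outlier. By Bernstein's inequality, the derivative in $w$ has modulus at most $nF$. Hence $F\le5/4+F/2$, that is, $F\le5/2$.

The Markov brothers' inequality gives $|r'|\le2n^2F/K\le1/8$ on $[0,K]$, so $r(1)\ge7/8$. Therefore $V_n(A)\ge49/64-o(1)$. Theorem 15(ii) gives the claim, since $\frac3{16}\cdot\frac{49}{64}>\frac18$. ∎

On this spectrum the belief $\mathcal N(b,(I-A)^2A^{-1})$ is strongly calibrated, has vanishing risk and uses no products. The corollary therefore also separates strong calibration from the Bayesian property.

## 7 Conclusion

The linear contraction (1) comes from conditioning on exact linear functionals. With noisy observations, an exact posterior can contract geometrically. In high dimension its best worst-case rate is half that of CG, because the mean squared error of a posterior mean is the residual polynomial itself, where an ordinary solver gets its square. On an individual spectrum, a Bayesian solver can keep up with the polynomial iterations that do not amplify any component of the error much. For large multiplicities it can do essentially no better.

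The results have limits. They assume exact arithmetic, and we have not studied numerical stability. The constant two is proved for $d\ge(s/\varepsilon)^4$, and we do not claim it in smaller dimension. Theorem 15 leaves a logarithmic gap, and its lower bound needs repeated eigenvalues. Finally, the lower bounds concern solvers that are Bayesian for each fixed matrix. They do not apply to a belief that is a posterior only after averaging over a prior on $A$.
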